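# Estimating odds and log odds with known error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential estimation of the odds $p/(1-p)$ and log odds $\log(p/(1-p))$ from independent Bernoulli observations is studied under the requirement that the estimator be *pivotal*. This means that its error (for log odds), or its relative error (for positive estimators of the odds), has exactly the same distribution for all $p\in(0,1)$. Randomization is allowed. Among unbiased pivotal estimators with variance, or relative variance, at most $\varepsilon$, the smallest worst-case value of $p(1-p)$ times the average sample size is shown to be $1/\varepsilon+2/(3\sqrt\varepsilon)+O(\varepsilon^{-1/3})$ as $\varepsilon\to0$. A known error distribution is therefore compatible with asymptotic efficiency in the sense of Wolfowitz's bound, uniformly in $p$. However, the best worst-case efficiency is $1-\frac23\sqrt\varepsilon+O(\varepsilon^{2/3})$, whereas the estimators of Mendo (2024), which only control the variance, achieve $1-O(\varepsilon)$.

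## 1 Introduction

Let $p\in(0,1)$ and $q=1-p$, and let $\gamma=p/q$ and $\phi=\log\gamma$ be the *odds* and *log odds*. These are to be estimated from a random number $N$ of independent Bernoulli observations with parameter $p$. An unbiased estimator is said to have *accuracy* $\varepsilon$ if, for all $p$, it satisfies $\operatorname{Var}[\hat\phi]\le\varepsilon$ in the case of log odds, or $\operatorname{Var}[\hat\gamma]/\gamma^2\le\varepsilon$ in the case of odds. Its *cost* is defined as

$$c=\sup_{0<p<1}pq\operatorname E[N].\tag{1}$$

For both parameters, the bound of Wolfowitz (1947) gives $c\varepsilon\ge1$, and the efficiency with respect to that bound is at least $1/(c\varepsilon)$ for all $p$.

Mendo (2024) constructs, for each integer $r\ge2$, an unbiased estimator of $\gamma$ with accuracy $1/(r-1)$ and cost $r+1$, and one of $\phi$ with accuracy $1/(r-5/4)$ and cost $r$. Thus $c\varepsilon=1+O(\varepsilon)$, and little can be gained in sample size. What can still be strengthened is the guarantee, which concerns only two moments of the error.

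The strongest guarantee of this kind is that the whole error distribution be known in advance. An estimator $\hat\phi$ will be called *pivotal* if the distribution of $\hat\phi-\phi$ does not depend on $p$. An estimator $\hat\gamma$ will be called pivotal if it is positive and the distribution of $\hat\gamma/\gamma$ does not depend on $p$. The risk of a pivotal estimator is then known for every loss function of the error. If the error distribution is continuous, the estimator also gives fixed-width confidence intervals for $\phi$ whose coverage is exactly the nominal one for all $p$.

This paper determines the price of that property. Let $c^*(\varepsilon)$ be the infimum of the cost over unbiased, pivotal, possibly randomized estimators with accuracy $\varepsilon$. It is proved that, for both odds and log odds,

$$c^*(\varepsilon)=\frac1\varepsilon+\frac{2}{3\sqrt\varepsilon}+O(\varepsilon^{-1/3}),\qquad\varepsilon\to0.\tag{2}$$

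So the guarantee can be extended to the full distribution at no first-order cost, but the efficiency $1-O(\varepsilon)$ cannot be retained. For log odds, the lower bound also covers estimators that are only approximately pivotal, and estimators with symmetric errors.

The constant $2/3$ has the following informal explanation. The error of an efficient estimator of $\phi$ has skewness about $\sqrt\varepsilon$ as $p\to0$, and about $-\sqrt\varepsilon$ as $p\to1$. This can be cancelled by randomizing the sample size and adding a correlated shift to the estimate. Let $\xi$ be standard normal. A relative perturbation $\lambda\xi$ of the variance and a shift of $\pm\lambda\xi$ standard deviations each reduce efficiency by $\lambda^2$, and together they change the skewness by $\pm3\lambda^2$. Taking $3\lambda^2=\sqrt\varepsilon$ gives a loss of $\frac23\sqrt\varepsilon$. It has to be shown that no other procedure is cheaper, and that the approximate cancellation can be made exact.

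The closest earlier work is that of Huber (2017), who obtains an estimator of $p$ whose relative error has a distribution independent of $p$. It replaces the sample size of inverse binomial sampling by a gamma variable with that shape parameter. Applying this to the two samples of Mendo (2024), with $r_1$ successes and $r_2$ failures, gives a pivotal estimator of $\phi$. Its cost is $\max\{r_1,r_2\}$ and its variance exceeds $1/r_1+1/r_2$, so that $c\varepsilon>2$. Huber (2022) reduces the sample size for estimating $p$ with guaranteed confidence, but does not retain the pivotal property. Mendo and Hernando (2010) also deal with guaranteed confidence for $p$, and Mendo (2025, 2026) extends the variance guarantees to two populations. No uniformly efficient pivotal estimator of $\gamma$ or $\phi$, and no lower bound specific to such estimators, seems to have been given before.

Several existing ideas are used in the proofs. The reduction in Lemma 1 is in the spirit of the invariance arguments of Kiefer (1957) and of the convolution theorem (Hájek, 1970). Stopping rules of the type used in Section 3 go back to Robbins and Siegmund (1974); see also Siegmund (1982). Unbiased estimation by counting paths is due to Girshick et al. (1946). Skewness of variance-mean mixtures is classical (Barndorff-Nielsen et al., 1982). Removing an approximation error by occasionally taking more observations is the principle behind Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Łatuszyński et al., 2011).

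The following conventions and facts will be needed. A sequential estimator consists of an almost surely finite stopping time and an output. Both may use auxiliary random variables that are independent of the observations and whose distribution does not involve $p$. If $S$ and $F$ are the numbers of successes and failures observed, there are finite measures $Q_{s,f}$, not depending on $p$, such that

$$\Pr[S=s,\,F=f,\,\hat\phi\in J]=p^sq^fQ_{s,f}(J).\tag{3}$$

A gamma variable with shape $a$ and unit scale is denoted by $G_a$. The cumulants of $\log G_a$ are $\psi(a),\psi'(a),\dots$, where $\psi$ is the digamma function. For $x\ge1$ and real $y$, it holds that $\psi'(x)>1/x$ and

$$\psi(x)=\log x+O(x^{-1}),\quad\psi'(x)=x^{-1}+O(x^{-2}),\quad\psi''(x)=-x^{-2}+O(x^{-3}),\quad\psi'''(x+iy)=O(x^{-3}),\tag{4}$$

$$\frac{\Gamma(x)^2}{|\Gamma(x+iy)|^2}=\prod_{j\ge0}\Big(1+\frac{y^2}{(x+j)^2}\Big)\le\exp\big(y^2\psi'(x)\big).\tag{5}$$

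Constants implied by $O(\cdot)$ are absolute.

## 2 Lower bound for log odds

The total variation distance between two distributions is the largest difference between the probabilities that they assign to a set.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\hat\phi$ be unbiased, with accuracy $\varepsilon\le1$ and cost $c$. Suppose that the distributions of $\hat\phi-\phi$ for any two values of $p$ are within total variation distance $\Delta$. Then*

$$c\varepsilon\ge1+\tfrac23\sqrt\varepsilon-4\Delta-K\varepsilon.\tag{6}$$

*If, instead, $\hat\phi-\phi$ has a symmetric distribution for every $p$, then (6) holds without the term $4\Delta$.*

A random variable is said to have *gamma form with index $n$* if it is distributed as $X-\log G$, where $X$ is a real random variable, $n$ is a random positive integer, and $G$ is distributed as $G_n$ conditionally on $(X,n)$. The proof of the theorem rests on two lemmas and a proposition about such variables.

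**Lemma 1.** *Let $\hat\phi$ have cost $c<\infty$, and suppose that the distributions of $\hat\phi-\phi$, $p\in(0,1)$, form a tight family. Then there are $Z_1$ and $Z_2$, whose distributions are weak limits of mixtures of this family, such that $Z_1$ and $-Z_2$ each have gamma form with an index of mean at most $c$.*

*Proof.* By exchanging successes and failures, it suffices to construct $Z_1$.

For a bounded interval $J$, the probability $\sum_fq^fQ_{0,f}(J)$ does not decrease as $p\to0$. By tightness it tends to $0$. Thus all $Q_{0,f}$ vanish, and $S\ge1$ almost surely. Likewise $F\ge1$.

Draw $\phi$ uniformly from $I=[-2T,-T]$, and let $T\to\infty$. Put $\Theta=\phi+\log F$ and $X=\hat\phi+\log F$, so that $\hat\phi-\phi=X-\Theta$. For fixed $p$, Wald's identity gives

$$\operatorname E[S]=\operatorname E[e^\Theta]=p\operatorname E[N]\le c/q.$$

Since $S\ge1$, the event $e^\Theta\le y$ requires a success among the first $\lfloor yq/p\rfloor+1$ observations. Its probability is therefore at most $y+p$. It follows that $(X,S,\Theta)$ is tight as $T\to\infty$.

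By (3), the conditional density of $\Theta$ given $(S,F,\hat\phi)$ is proportional to

$$e^{S\theta}(1+e^\theta/F)^{-S-F},\qquad\theta\in I+\log F.$$

With probability tending to $1$, $F\ge e^{T/2}$ and $I+\log F\supset[-\sqrt T,\sqrt T]$. For fixed $S$, the above function tends to $\exp(S\theta-e^\theta)$ as $F\to\infty$. For $F\ge S+1$ it is dominated by the integrable function $e^{S\theta}(1+e^\theta/(S+1))^{-S-1}$. Hence the total variation distance between the conditional distribution of $\Theta$ and that of $\log G_S$ tends to $0$ in probability.

Any subsequential limit $(X,n,\Theta)$ of $(X,S,\Theta)$ thus gives a variable $Z_1=X-\Theta$ of gamma form. By Fatou's lemma, $\operatorname E[n]\le c$. ∎

In the rest of this section, let $t=\sqrt{10/3}$, and for $V>0$ define

$$\ell(V)=V-2+\min\{1/V,6\}.$$

Thus $\ell(V)=(V-1)^2/V$ for $V\ge1/6$, and $\ell(V)\ge4$ otherwise. The next inequality is responsible for the sharp constant.

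**Lemma 2.** *For all real $x$ and all $V>0$,*

$$\big|tx-e^{-t^2(V-1)/2}\sin tx\big|\le\frac{t^3}4\big(x^2+\ell(V)\big).\tag{7}$$

*Proof.* Assume $x\ge0$. For $V<1/6$, the left-hand side multiplied by $4/t^3$ is at most $1.2x+3.48\le x^2+4$, as required.

For $V\ge1/6$, put $y=tx$, $z=5x/3$, $u=5(V-1)/3$, $\kappa=e^{-u}$ and $d=1-\kappa$. Then $ty=2z$, and (7) becomes

$$t\,|y-\kappa\sin y|\le z^2+R,\qquad R=\frac{u^2}{1+3u/5}.\tag{8}$$

On each side of $0$, $R$ increases with $|u|$. The inequality $|\log\kappa|\ge2|\kappa-1|/(\kappa+1)$ therefore gives

$$R\ge\frac{d^2}{1-2d/5-d^2/20}.\tag{9}$$

The standard bounds $y^3(1-y^2/20)/6\le y-\sin y\le\min\{y^3/6,\,y^2/\pi\}$ give

$$\tfrac25z^3(1-y^2/20)\le t(y-\sin y)\le\min\{\tfrac25z^3,\,0.7z^2\}.\tag{10}$$

*Case $\kappa\le1$.* By (9), $R\ge d^2+\frac25d^3+\frac15d^4$. The left-hand side of (8) equals $2dz+\kappa t(y-\sin y)$. With $s=z-d$, it thus suffices to show that

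$$\kappa t(y-\sin y)\le s^2+\tfrac25d^3+\tfrac15d^4.$$

For $s\le0$ this follows from (10). For $s\ge1$, the left-hand side is at most $0.7(1-d)(1+d)^2s^2\le s^2$. For $0<s<1$ it is at most

$$\tfrac25\kappa(d+s)^3=\tfrac25(d^3-d^4)+\tfrac65\kappa d^2s+\tfrac25\kappa(3d+s)s^2.$$

The claim follows from $\frac65\kappa d^2s\le\frac35d^4+\frac35\kappa^2s^2$ and $\frac35\kappa^2+\frac65\kappa(1-\kappa)+\frac25\le1$.

*Case $\kappa>1$, $y\ge\kappa\sin y$.* Put $m=\kappa-1$. By (10), the left-hand side of (8) is at most $0.7z^2-tm\sin y$, which suffices for $y\le\pi$. For $y>\pi$, it holds that $0.3z^2>1.5$, and (9) gives $R\ge m^2/1.8$. Hence $tm\le m^2/1.8+1.5\le R+0.3z^2$.

*Case $\kappa>1$, $y<\kappa\sin y$.* The maximum of $\kappa\sin y-y$ over $y\ge0$ is attained at $y_0=\arccos(1/\kappa)$. Since the right-hand side of (8) increases with $y$, it can be assumed that $y\le y_0$. Then $1/\kappa\le\cos y\le1-y^2/4$. With $m=\kappa-1$ and $\beta=2m/5$, this gives $\kappa(1-y^2/20)\ge1+2\beta$. By (9) and (10),

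$$t(\kappa\sin y-y)\le2mz-\tfrac25(1+2\beta)z^3,\qquad R\ge\frac{m^2}{1+\beta}.$$

Writing $z=\theta m$, it remains to prove that

$$(1-\theta)^2+\beta(1+2\beta)\theta^3\ge\frac\beta{1+\beta},\qquad\theta\ge0.$$

The left-hand side decreases on $[0,1/(1+2\beta)]$. For $\theta\ge1/(1+2\beta)$ it is at least $(1-\theta)^2+\beta\theta^2\ge\beta/(1+\beta)$. ∎

**Proposition 1.** *Let $Z_1$ and $Z_2$ have mean $0$ and variance at most $\varepsilon\le1$, with distributions within total variation distance $\Delta$. Let $c>0$, and suppose that $Z_1$ and $-Z_2$ each have gamma form with an index $n$ such that $\operatorname E[\min\{n,6c\}]\le c$. Then (6) holds.*

*Proof.* Let $Z=X-\log G$ stand for either $Z_1$ or $-Z_2$. Put $x=\sqrt c\,(X-\psi(n))$, $V=c/n$ and $D=c\varepsilon-1$. Then $\operatorname E[x]=0$ and

$$c\varepsilon\ge\operatorname E[x^2]+c\operatorname E[\psi'(n)]\ge\operatorname E[x^2]+\operatorname E[V].$$

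By the assumption on $n$,

$$0\le\operatorname E[\ell(V)]\le\operatorname E[V]-1\le D-\operatorname E[x^2].\tag{11}$$

In particular $D\ge0$. Taking $K$ large, it suffices to consider small $\varepsilon$ and $D\le\sqrt\varepsilon$. Then $c^{-1/2}=\sqrt\varepsilon+O(\varepsilon)$.

Let $\tau=t\sqrt c$. Uniformly in $n\ge1$,

$$\frac{\Gamma(n-i\tau)}{\Gamma(n)}e^{i\tau\psi(n)}=e^{-t^2V/2}\Big(1-\frac{it^3V^2}{6\sqrt c}\Big)+O(1/c).\tag{12}$$

Indeed, for $V\le c^{1/8}$, Taylor's formula and (4) show that the logarithm of the left-hand side is

$$-\frac{t^2V}2-\frac{it^3V^2}{6\sqrt c}+O\Big(\frac{V^2+V^3}c\Big).$$

This gives (12) with error $O((V^2+V^4)e^{-t^2V/2}/c)$. For $V>c^{1/8}$, the modulus of the left-hand side is, by (5), at most its value at the real argument $n=c^{7/8}$. Both that value and the main term of (12) are $O(1/c)$.

From (12),

$$\operatorname E[\sin\tau Z]=\operatorname E[e^{-t^2V/2}\sin tx]-\frac{t^3}{6\sqrt c}\operatorname E[V^2e^{-t^2V/2}\cos tx]+O(1/c).$$

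Since $\operatorname E[x]=0$, Lemma 2 and (11) bound the first term by $e^{-t^2/2}t^3D/4$. The bounded function $V^2e^{-t^2V/2}$ differs from its tangent at $V=1$ by $O(\ell(V))$, and $1-\cos tx=O(x^2)$. By (11), the second expectation is therefore $e^{-t^2/2}+O(D)$. Consequently

$$e^{t^2/2}\operatorname E[\sin\tau Z]\le\frac{t^3D}4-\frac{t^3\sqrt\varepsilon}6+O(\varepsilon).$$

Add the inequalities for $Z=Z_1$ and $Z=-Z_2$. The sum of their left-hand sides is at least $-2e^{5/3}\Delta$. Since $4e^{5/3}/t^3<4$, this yields (6). ∎

*Proof of Theorem 1.* Assume $c<\infty$. The error distributions are tight by Chebyshev's inequality, so Lemma 1 applies. The variables $Z_1$ and $Z_2$ have variance at most $\varepsilon$, and have mean $0$ by uniform integrability. Total variation distance is convex and lower semicontinuous under weak convergence, so their distributions are within distance $\Delta$. Proposition 1 gives (6).

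If the errors are symmetric, so is $Z_1$. Proposition 1 then applies with $Z_2=-Z_1$ and $\Delta=0$. ∎

In particular, every unbiased estimator of $\phi$ with $c\varepsilon=1+O(\varepsilon)$, including that of Mendo (2024), has two error distributions at total variation distance at least $\sqrt\varepsilon/6-O(\varepsilon)$.

## 3 Estimation of log odds

The estimator that attains the bound is based on a family of stopping rules, which are analysed first.

After $s$ successes and $f$ failures, define the *state* as $(a,b)=(s+1,f+1)$. The quantity $v(a,b)=1/a+1/b$ decreases with each observation. For $w\in(0,1]$, *rule $w$* stops as soon as $v\le w$. Let $(a_w,b_w)$ be the state just *before* its last observation, so that its sample size is $N_w=a_w+b_w-1$. For $w\le1/2$, considering the last step shows that

$$\min\{a_w,b_w\}>1/w-1,\qquad w<v(a_w,b_w)\le w+O(w^2).\tag{13}$$

For complex $z$, define

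$$U_z(a,b)=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a-z)\Gamma(b+z)}.$$

**Proposition 2.** *Let $0<w_0<w\le1$ and $(A,B)=(a_{w_0},b_{w_0})$. Given $(A,B)$, the path of states from $(1,1)$ to $(A,B)$ is uniformly distributed over all lattice paths. Moreover, for complex $z$ and real $\tau$,*

$$\operatorname E[U_z(a_w,b_w)\mid A,B]=U_z(A,B),\tag{14}$$

$$\operatorname E[U_{i\tau}(a_w,b_w)]=e^{i\tau\phi},\tag{15}$$

$$pq\operatorname E[N_w]\le1/w.\tag{16}$$

*Proof.* By monotonicity of $v$, no path to $(A,B)$ is stopped by rule $w_0$, and all these paths have the same probability. This proves the first assertion.

Read backwards, the path moves from $(a,b)$ to $(a-1,b)$ or $(a,b-1)$ with probabilities proportional to $a-1$ and $b-1$. For $a,b\ge2$,

$$(a-1)U_z(a-1,b)+(b-1)U_z(a,b-1)=\big((a-1-z)+(b-1+z)\big)U_z(a,b).$$

Thus $U_z$ is a martingale along the reversed path until $a=1$ or $b=1$. The state $(a_w,b_w)$ is the first one on the reversed path with $v>w$, and it is reached no later than that time. Optional stopping gives (14).

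By (5), $U_{i\tau}$ is bounded. In view of (14), it suffices to prove (15) for $w=1$. This rule stops when both outcomes have appeared, so that

$$\operatorname E[U_z(a_1,b_1)]=\sum_{j\ge1}\frac{j!\,p^jq}{\Gamma(j+1-z)\Gamma(1+z)}+\sum_{j\ge1}\frac{j!\,q^jp}{\Gamma(j+1+z)\Gamma(1-z)}.\tag{17}$$

For $\operatorname{Re}\alpha,\operatorname{Re}\beta>0$, the regularized incomplete beta function satisfies $I_p(\alpha,\beta)+I_q(\beta,\alpha)=1$ and

$$I_p(\alpha,\beta)=p^\alpha q^\beta\sum_{j\ge0}\frac{\Gamma(\alpha+\beta+j)\,p^j}{\Gamma(\alpha+j+1)\Gamma(\beta)}$$

(Olver et al., 2010, section 8.17). For $z=i\tau$, the two sums in (17) are therefore $\gamma^zI_p(1-z,1+z)$ and $\gamma^zI_q(1+z,1-z)$. This proves (15).

Lastly, $U_1=(a-1)/b$ and $U_{-1}=(b-1)/a$ are non-negative. By (14) and (17), their means at $(a_w,b_w)$ are $p/q$ and $q/p$. The identity $a+b-1=(2+U_1+U_{-1})/v(a,b)$ and the inequality $v(a_w,b_w)>w$ now give (16). ∎

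Define

$$\mu(a,b)=\psi(a)-\psi(b),\qquad\rho(a,b)=\frac{b-a}{a+b}.$$

Let $M_{a,b}$ be the moment generating function of the centred variable $\log G_b-\log G_a+\mu(a,b)$, with $G_a$ and $G_b$ independent. For $|\operatorname{Re}z|<\min\{a,b\}$,

$$e^{z\mu(a,b)}=U_z(a,b)\,M_{a,b}(z).\tag{18}$$

Given a large real number $r$, let

$$\lambda^2=\frac1{3\sqrt r},\qquad\delta=r^{-2/3}.$$

Let $\nu$ be standard normal, and let $\xi$ be an independent standard normal variable conditioned on $|\xi|\le\log r$.

A *preliminary estimate* $Y$ is obtained as follows. Apply rule $w=(1+\lambda\xi)/r$, and write $(a,b)=(a_w,b_w)$. Using fresh randomness, draw $\zeta\in\{-1,1\}$ with mean $\rho(a,b)$. Set

$$Y=\mu(a,b)+\frac{\sqrt\delta\,\nu-\lambda\xi\zeta}{\sqrt r}.\tag{19}$$

The *target* $W$ for the scaled error equals $W_0$ with probability $1-\delta$ and $W_1$ with probability $\delta$, where

$$W_0=\nu\sqrt{1+\lambda^2+\delta+\lambda\xi},\qquad W_1=\sqrt r\,\log(G_r/G_r')+\Lambda.$$

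Here $G_r$ and $G'_r$ are gamma variables, $\Lambda$ has density $e^{-|y|}/2$, and the three are independent. The component $W_1$ provides the slack that absorbs the discrepancy between $\sqrt r(Y-\phi)$ and $W_0$.

Let $(A,B)=(a_{w_0},b_{w_0})$ with $w_0=1/(4r)$. This state is defined by the infinite sequence of observations, whether or not sampling continues that far. By (13),

$$4r-1\le\min\{A,B\}\le8r.$$

Write $\bar\mu$, $\bar\rho$ and $\bar M$ for $\mu(A,B)$, $\rho(A,B)$ and $M_{A,B}$. Denote Fourier transforms by $\tilde g(t)=\int e^{ity}g(y)\,\mathrm dy$, and put $\tau=t\sqrt r$, where $t$ is now a real variable.

Let $k$ be the conditional density of $\sqrt r(Y-\bar\mu)$ given $(A,B)$. By Proposition 2, it does not depend on $p$. Define real functions $g_0$, $g_1$ and $g$, whose existence is verified below, by

$$\tilde g_j(t)=\frac{\operatorname E[e^{itW_j}]}{\bar M(i\tau)}\quad(j=0,1),\qquad g=g_1+\frac{1-\delta}\delta\,(g_0-k).\tag{20}$$

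The estimator $\hat\phi$ is obtained by choosing between two procedures, independently of everything else:

- With probability $1-\delta$, compute $Y$ and output it.
- With probability $\delta$, apply rule $w_0$, draw $y$ with density $g$, and output $\bar\mu+y/\sqrt r$.

**Theorem 2.** *For all sufficiently large $r$, the function $g$ is a probability density for every possible $(A,B)$. For every $p\in(0,1)$, the variable $\sqrt r(\hat\phi-\phi)$ then has exactly the distribution of $W$, which is continuous and symmetric. In particular, $\hat\phi$ is unbiased and pivotal. Furthermore, uniformly in $p$,*

$$\operatorname{Var}[\hat\phi]=\frac1r\Big(1+\frac1{3\sqrt r}+O(r^{-2/3})\Big),\qquad pq\operatorname E[N]\le r\Big(1+\frac1{3\sqrt r}+O(r^{-2/3})\Big).\tag{21}$$

The main step of the proof is the following approximation.

**Lemma 3.** *For large $r$, uniformly in $(A,B)$ and real $y$,*

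$$|k(y)-g_0(y)|=O(r^{-0.68})\,e^{-|y|}.$$

*Proof.* All expectations are conditional on $(A,B)$. Write $\mu=\mu(a,b)$ and $\rho=\rho(a,b)$. A quantity is called *negligible* if it is uniformly $O(r^{-j})$ for each fixed $j$, with a constant that may depend on $j$.

*Step 1: tails.* For real $|z|\le20\sqrt r$, (4) and (13) give $M_{a,b}(z)=O(1)$, and Jensen's inequality gives $\bar M(z)\ge1$. Using (14) and (18) with $z=\pm20\sqrt r$,

$$\operatorname E\big[\exp(20\sqrt r\,|\mu-\bar\mu|)\mid\xi\big]=O(1).\tag{22}$$

The density of $\sqrt\delta\,\nu$ is $O(\delta^{-1/2}e^{-20|y|})$, and $\lambda|\xi|\le1$. Hence $k(y)=O(r^{1/3}e^{-20|y|})$.

For $|x|\le20$ and large $r$, (4), (5) and (13) give

$$|\bar M((x+it)\sqrt r)|^{-1}\le e^{t^2/6}.\tag{23}$$

Also $\operatorname E[e^{(x+it)W_0}]=O(e^{-t^2/3})$, because $W_0$ is a mixture of centred normal variables with variances in $[2/3,2]$. Thus $\tilde g_0$ extends analytically to the strip of half-width $20$ about the real axis, and there it is $O(e^{-(\operatorname{Re}t)^2/6})$. This shows that $g_0$ exists. Shifting the line of integration in the inversion formula gives $g_0(y)=O(e^{-20|y|})$. Therefore

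$$|k(y)-g_0(y)|=O(r^{1/3}e^{-20|y|}).\tag{24}$$

*Step 2: low frequencies.* By (19),

$$\tilde k(t)=e^{-\delta t^2/2-i\tau\bar\mu}\,J(t),\qquad J(t)=\operatorname E[e^{i\tau\mu}h(\rho,\xi)],$$

where

$$h(\rho,\xi)=\cos(t\lambda\xi)-i\rho\sin(t\lambda\xi).$$

Let $|t|\le\log^2r$, and put $\chi=(1+t^4)(1+|\xi|)r^{-3/4}$. Taylor's formula, (4), (13) and the identity $a^{-2}-b^{-2}=v(a,b)^2\rho$ give

$$\log M_{a,b}(i\tau)=-\frac{t^2(1+\lambda\xi)}2-\frac{it^3\rho}{6\sqrt r}+O(\chi).$$

Let $M^*$ be the exponential of the first two terms on the right, with $\rho$ replaced by $\bar\rho$. Then

$$\Big|h(\rho,\xi)-\frac{M^*}{M_{a,b}(i\tau)}h(\bar\rho,\xi)\Big|=O\Big(\chi+\big(|t|^3r^{-1/2}+|t|\lambda|\xi|\big)|\rho-\bar\rho|\Big).$$

Since $\rho=-\tanh(\frac12\log(a/b))$, it holds that $|\rho-\bar\rho|\le|\mu-\bar\mu|+O(1/r)$. By (22), $\operatorname E[|\rho-\bar\rho|\mid\xi]=O(r^{-1/2})$. Multiplying by $e^{i\tau\mu}$, which has modulus $1$, and using (18) and (14),

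$$\operatorname E[e^{i\tau\mu}h(\rho,\xi)\mid\xi]=U_{i\tau}(A,B)\,M^*h(\bar\rho,\xi)+O(\chi).$$

Averaging over $\xi$ yields

$$\tilde k(t)=\frac{e^{-\delta t^2/2}\operatorname E[M^*h(\bar\rho,\xi)]}{\bar M(i\tau)}+O\big((1+t^4)r^{-3/4}\big).\tag{25}$$

Now $\operatorname E[\xi]=0$, the difference $\operatorname E[\xi^2]-1$ is negligible, and $\operatorname E[|\xi|^3]=O(1)$. Expanding in $\lambda\xi$,

$$e^{t^2/2}\operatorname E[M^*h(\bar\rho,\xi)]=1+\lambda^2\Big(\frac{t^4}8-\frac{t^2}2\Big)+i\bar\rho t^3\Big(\frac{\lambda^2}2-\frac1{6\sqrt r}\Big)+O\big((1+t^8)r^{-3/4}\big),$$

$$e^{(1+\delta)t^2/2}\operatorname E[e^{itW_0}]=1+\lambda^2\Big(\frac{t^4}8-\frac{t^2}2\Big)+O\big((1+t^8)r^{-3/4}\big).$$

The term containing $\bar\rho$ vanishes by the choice of $\lambda$. Together with (23) and (25), this gives

$$|\tilde k(t)-\tilde g_0(t)|=O\big((1+t^4)r^{-3/4}\big),\qquad|t|\le\log^2r.\tag{26}$$

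*Step 3: high frequencies.* The integral of $|\tilde g_0|$ over $|t|>\log^2r$ is negligible by Step 1. So is that of $|\tilde k|$ over $|t|>r^{0.4}$, because of the factor $e^{-\delta t^2/2}$. It will be shown that $J(t)$ is negligible for $\log^2r<|t|\le r^{0.4}$. Exchanging successes and failures and conjugating if necessary, assume $A\le B$ and $t<0$.

By (22), $|\mu-\bar\mu|\le0.01$ outside an event of negligible probability. Since $v(a,b)/v(A,B)=4+o(1)$, this inequality implies $a/A,\,b/B\in[0.24,0.26]$. The expectation defining $J$ can therefore be restricted to

$$A/5\le a\le A/3,\qquad x_1<b<x_2,\tag{27}$$

where $x_1,x_2\in\mathbb Z+\frac12$ are within distance $1$ of $B/8$ and $B/2$ respectively.

Let $\pi_a(b)$ be the probability that the path visits $(a,b)$ and then $(a+1,b)$. Counting paths,

$$\pi_a(b)=C\prod_{j=0}^{a-2}(b+j)\prod_{j=1}^{A-a-1}(B-b+j),\qquad\sum_{b=1}^B\pi_a(b)=1,$$

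where $C$ does not depend on $b$. The probability of visiting $(a,b)$ and then $(a,b+1)$ is $\pi_a(b)(B-b)/(A-a)$.

For any value of $\xi$, at most one step of the path crosses the level $(1+\lambda\xi)/r$. The density of $\xi$ can thus be replaced by the standard normal density $\omega$, with negligible error. For each possible step, parametrize by $\theta\in[0,1]$ the interval of values of $\xi$ for which that step crosses the level. Up to a negligible term, this gives

$$J(t)=\int_0^1\sum_{A/5\le a\le A/3}e^{i\tau\psi(a)}\sum_{x_1<b<x_2}\pi_a(b)\Phi(b)e^{-i\tau\psi(b)}\,\mathrm d\theta,\tag{28}$$

where

$$\Phi(b)=\frac r\lambda\left(\frac{\omega(\xi_1)h(\rho,\xi_1)}{(a+\theta)^2}+\frac{(B-b)\,\omega(\xi_2)h(\rho,\xi_2)}{(A-a)(b+\theta)^2}\right),$$

$$\xi_1=\frac{r\,v(a+\theta,b)-1}\lambda,\qquad\xi_2=\frac{r\,v(a,b+\theta)-1}\lambda.$$

Fix $a$ and $\theta$. The summand in the inner sum of (28) is analytic in $b=x+iy$ on the rectangle $x_1\le x\le x_2$, $|y|\le L$, where $L=B/\sqrt r$. Its three factors are bounded there as follows.

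First, $\operatorname{Im}(\lambda\xi_j)=O(rL/B^2)=O(r^{-1/2})$ and $|\rho|\le1$. Hence $\omega(\xi_j)$ and $h(\rho,\xi_j)$ are bounded, and $\Phi=O(1)$.

Second, the polynomial $\pi_a$ has degree less than $A$, and its roots are real and at distance at least $B/9$ from $[x_1,x_2]$. Thus

$$|\pi_a(x+iy)|\le\pi_a(x)(1+81/r)^{A/2}=O(\pi_a(x)).$$

Its logarithmic derivative on $[x_1,x_2]$ is

$$\log\Big(1+\frac ax\Big)-\log\Big(1+\frac{A-a}{B-x}\Big)+O(1/B).$$

This is bounded, so $\int_{x_1}^{x_2}\pi_a(x)\,\mathrm dx=O(1)$. By (27), the logarithmic derivative is at least $A/(10B)$ for $x\le B/6$, and at most $-A/(10B)$ for $x\ge2B/5$. Compare $\pi_a(x_1)$ and $\pi_a(x_2)$ with the values at the integers in $[B/7,B/6]$ and $[2B/5,9B/20]$ respectively, whose sum is at most $1$. This gives

$$\pi_a(x_1)+\pi_a(x_2)=O(e^{-A/600}/B).$$

Third, $\operatorname{Im}\psi(x+iy)=\sum_{j\ge0}y/((x+j)^2+y^2)$ has the sign of $y$, and modulus between $|y|/(2x)$ and $2|y|/x$. Therefore $|e^{-i\tau\psi(b)}|$ is at most $1$ for $y\ge0$, at most $e^{-|t|/2}$ for $y=L$, and at most $e^{|y|}$ for $y<0$. The last bound uses $|\tau|\le r^{0.9}$.

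By the residue theorem, the inner sum in (28) equals

$$\oint\frac{\pi_a(b)\Phi(b)e^{-i\tau\psi(b)}}{e^{2\pi ib}-1}\,\mathrm db$$

taken around the rectangle. On this contour, $|e^{2\pi ib}-1|^{-1}\le2\min\{1,e^{2\pi y}\}$. The top side contributes $O(e^{-|t|/2})$, the bottom side $O(e^{-L})$, and the vertical sides $O(e^{-A/600})$. These are negligible, since $|t|>\log^2r$ and $L\ge3\sqrt r$. There are $O(r)$ values of $a$, so $J(t)$ is negligible.

*Step 4: conclusion.* Fourier inversion, (26) and Step 3 give

$$\sup_y|k(y)-g_0(y)|=O(r^{-3/4}\log^{10}r)=O(r^{-0.74}).$$

The geometric mean of this bound and (24), with weights $19/20$ and $1/20$, proves the lemma. ∎

*Proof of Theorem 2.* For $m>r$, $G_r$ is distributed as $G_m\beta_m$, where $\beta_m$ is an independent beta variable with parameters $r$ and $m-r$. Apply this with $m=B$ and $m=A$ to the two gamma variables in $W_1$. It follows from (20) that $g_1$ is the density of $X+\Lambda$, where

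$$X=\sqrt r\,(\log\beta_B-\log\beta_A-\bar\mu)$$

is independent of $\Lambda$. For large $r$, $X$ has mean $0$ and variance at most $2r\psi'(r)\le9/4$. By Jensen's inequality,

$$g_1(y)=\tfrac12\operatorname E[e^{-|y-X|}]\ge\tfrac12e^{-|y|-3/2}\ge e^{-|y|}/10.$$

Since $r^{-0.68}/\delta\to0$, Lemma 3 implies that $g\ge0$ for all $(A,B)$ when $r$ is large. Each of $g_0$, $g_1$ and $k$ has integral $1$, and so does $g$.

By the definition of $\hat\phi$, and using (20), (18) and (15) in turn,

$$\begin{aligned}\operatorname E[e^{i\tau\hat\phi}]&=\operatorname E\big[e^{i\tau\bar\mu}\big((1-\delta)\tilde k(t)+\delta\tilde g(t)\big)\big]\\&=\operatorname E\big[e^{i\tau\bar\mu}\big((1-\delta)\tilde g_0(t)+\delta\tilde g_1(t)\big)\big]\\&=\operatorname E[e^{itW}]\operatorname E[U_{i\tau}(A,B)]=\operatorname E[e^{itW}]\,e^{i\tau\phi}.\end{aligned}$$

Thus $\sqrt r(\hat\phi-\phi)$ is distributed as $W$.

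Lastly, $\operatorname{Var}[W]=(1-\delta)(1+\lambda^2+\delta)+O(\delta)$, and by (16)

$$pq\operatorname E[N]\le(1-\delta)\,r\operatorname E\Big[\frac1{1+\lambda\xi}\Big]+4r\delta=r\big(1+\lambda^2+O(\delta)\big).$$

This proves (21). ∎

For small $\varepsilon$, choose $r=\varepsilon^{-1}(1+O(\sqrt\varepsilon))$ so that the variance in (21) equals $\varepsilon$. Then $c\varepsilon\le1+\frac23\sqrt\varepsilon+O(\varepsilon^{2/3})$. Together with Theorem 1, this establishes (2) for log odds.

## 4 Estimation of odds

Exponentiating a pivotal estimator of $\phi$ gives a pivotal estimator of $\gamma$, whose bias can be removed by a known factor. The lower bound needs an additional argument, because the relative variance of $\hat\gamma$ does not bound the variance of $\log\hat\gamma$.

**Theorem 3.** *(a) With $\hat\phi$ and $W$ as in Theorem 2 and $r$ sufficiently large, the estimator*

$$\hat\gamma=\frac{\exp\hat\phi}{\operatorname E[\exp(W/\sqrt r)]}$$

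*is unbiased and pivotal. It satisfies (21) with $\operatorname{Var}[\hat\phi]$ replaced by $\operatorname{Var}[\hat\gamma]/\gamma^2$.*

*(b) There is an absolute constant $K'$ such that every positive, unbiased, pivotal estimator of $\gamma$ with accuracy $\varepsilon\le1$ has*

$$c\varepsilon\ge1+\tfrac23\sqrt\varepsilon-K'\varepsilon^{3/4}.$$

*Proof.* (a) The variable $W$ is symmetric, and $\operatorname E[e^{|W|/2}]=O(1)$. Hence $\operatorname E[e^{sW}]=1+s^2\operatorname{Var}[W]/2+O(s^4)$ for $|s|\le1/4$. It follows that

$$\frac{\operatorname{Var}[\hat\gamma]}{\gamma^2}=\frac{\operatorname E[e^{2W/\sqrt r}]}{\operatorname E[e^{W/\sqrt r}]^2}-1=\frac{\operatorname{Var}[W]}r+O(r^{-2}).$$

The other assertions are immediate from Theorem 2.

(b) Assume $c<\infty$, and let $\Omega=\hat\gamma/\gamma$. Lemma 1, applied to $\log\hat\gamma$, provides two representations of the distribution of $\Omega$, as $e^X/G$ and as $e^{-X}G$. Each has its own pair $(X,n)$, with $\operatorname E[n]\le c$. In the first one $n\ge3$, because $\Omega$ has finite variance.

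In either representation, let $\bar\Omega=\operatorname E[\Omega\mid X,n]$, which has mean $1$. The conditional variance of $\Omega$ is $\bar\Omega^2/(n-2)$ in the first representation and $\bar\Omega^2/n$ in the second. By the Cauchy–Schwarz inequality,

$$\varepsilon\ge\operatorname{Var}[\bar\Omega]+\operatorname E[\bar\Omega^2/n]\ge\operatorname{Var}[\bar\Omega]+1/c.$$

Thus $c\varepsilon\ge1$, and it suffices to consider small $\varepsilon$ and $c\varepsilon\le1+\sqrt\varepsilon$. Then $\operatorname{Var}[\bar\Omega]\le\varepsilon^{3/2}$, so that $\operatorname E[|\bar\Omega-1|]\le\varepsilon^{3/4}$.

Change measure using the density $\Omega$. The new distribution of $\log\Omega$ is the same in both representations. By the inequality $\log^2x\le x+1/x-2$, also used by Mendo (2024), its variance is at most

$$\operatorname E[\Omega\log^2\Omega]\le\operatorname E[(\Omega-1)^2]\le\varepsilon.$$

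Under the new measure, the distribution of $(X,n)$ is weighted by $\bar\Omega$. The variable $G$ is conditionally gamma with shape $n'$, equal to $n-1$ in the first representation and to $n+1$ in the second.

Put $c'=c+1+12c\varepsilon^{3/4}$, which is at most $2c$ for small $\varepsilon$. The new mean of $\min\{n',6c'\}$ is at most

$$\operatorname E[\bar\Omega\min\{n+1,12c\}]\le c+1+12c\operatorname E[|\bar\Omega-1|]\le c'.$$

After centring $\log\Omega$, Proposition 1 applies with $c'$ in place of $c$ and $\Delta=0$. Since $c'\varepsilon=c\varepsilon+O(\varepsilon^{3/4})$, the result follows. ∎

Choosing $r$ as at the end of Section 3 completes the proof of (2) for odds.

## 5 Discussion and further work

For small $\varepsilon$, the odds and log odds admit unbiased estimators whose error distribution is exactly known and whose efficiency is at least $1-\frac23\sqrt\varepsilon-O(\varepsilon^{2/3})$ for all $p$. The coefficient $2/3$ cannot be reduced. In terms of the cost (1), a variance guarantee requires only a bounded excess over $1/\varepsilon$, whereas a known error distribution requires an excess asymptotic to $2/(3\sqrt\varepsilon)$. For log odds, Theorems 1 and 2 show that the same excess is necessary and sufficient for the error to be symmetric for every $p$.

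Exact interval estimates follow directly. If $\Pr[|W|\le y_\alpha]=1-\alpha$, then $\hat\phi\pm y_\alpha/\sqrt r$ has coverage exactly $1-\alpha$ for every $p$, with equal tail probabilities. Its exponential is an interval for $\gamma$ with the same coverage and a fixed ratio of endpoints.

The error distribution is close to normal, but no pivotal estimator of $\phi$ can have exactly normal errors. Indeed, by (3), there are $s$ and a bounded interval $J$ such that $\Pr[\hat\phi\in J]$ is at least a constant times $e^{s\phi}$ as $\phi\to-\infty$. The tail of the error therefore cannot decay faster than exponentially.

The construction has two limitations. It is proved to be valid only for sufficiently large $r$, and no usable threshold has been derived. In addition, although the preliminary estimate (19) is elementary, the procedure used with probability $\delta$ requires sampling from a density defined by Fourier inversion. A version with explicit constants for moderate $r$ would be valuable. The remainder $O(\varepsilon^{-1/3})$ in (2) is not claimed to be sharp.

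The lower bound concerns the worst case over $p$, and is obtained from the limits $p\to0$ and $p\to1$. It remains to determine the best sample size of a pivotal estimator at a given interior $p$. Another open question is whether the two-population estimators of Mendo (2025, 2026) have pivotal counterparts with the same first-order sample size.
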